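# Minimax-Optimal Reinforcement Learning with Unnormalized Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic *Markov decision processes* (MDPs) whose transition probabilities are only *proportional* to a linear function of known state-action features. The normalizing constant is unknown and varies with the state and action. This drops the requirement that a linear model sum to one, a standard objection to linear MDPs and a main motivation for *multinomial logistic* (MNL) function approximation. Unlike MNL-MDPs, the model needs no features of the next state.

Our first algorithm, `ResVI`, estimates Bellman backups in closed form without estimating the normalizing constant. It has $\tilde O(\sqrt T)$ regret and polynomial running time, both independent of the number of states. Our second algorithm, `ResVI+`, has regret $\tilde O(\kappa^{-1}dH\sqrt T)$ plus a polynomial burn-in term, and we prove a matching lower bound $\Omega(\kappa^{-1}dH\sqrt T)$. Here $d$ is the feature dimension, $H$ is the horizon, $T$ is the number of steps, and $\kappa$ is the ratio of the smallest to the largest normalizing constant. Finally, we show that when next-state parameters are unknown, a normalized model with a continuous positive link can be learned with polynomially many episodes if and only if the link is a polynomial.

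## 1 Introduction

The linear MDP [1, 2] is the basic model for *reinforcement learning* (RL) with function approximation. It assumes that $P_h(s'\mid s,a)=\psi(s,a)^\top\mu_h(s')$, where $\psi$ is known and $\mu_h$ is an unknown function of the next state. The model can be learned in time independent of the number of states, and its minimax regret is $\tilde\Theta(dH\sqrt T)$ [3, 4, 5]. Its weakness is that the linear scores must sum to exactly one at every state-action pair. A given feature map need not admit any parameter with this property [6].

This objection led Hwang and Oh [6] to MNL-MDPs, in which a softmax performs the normalization. Cho et al. [7] developed online estimators and randomized exploration for that model, and removed its curvature constant from the leading term of the regret. However, MNL-MDPs give up much of what made linear MDPs useful. The agent must know a feature for every triple $(s,a,s')$ and every set of reachable states, and the algorithms plan by summing over states.

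A more direct repair is to divide the linear scores by their sum. Zhang et al. [8, Section 3.2] considered this and set it aside because the denominator is intractable in large state spaces. Value regression also becomes difficult. A Bellman backup is now a ratio of two unknown linear functions, so least squares is non-convex, and the backup need not determine the denominator. This leaves a basic question:

*Can linear MDPs be learned in polynomial time without the normalization constraint?*

We show that they can. The resulting bound involves the range $\kappa$ of the normalizing constant. In MNL-MDPs the problem-dependent constant can be moved to a lower-order term [7, 9], which suggests a second question:

*What is the exact statistical price of an unknown normalizing constant, and could another link, such as the softmax, serve equally well?*

Our contributions are the following.

- We propose `ResVI`, which has regret $\tilde O(\kappa^{-2}d^4H^{3/2}\sqrt T)$ and uses no optimization oracle (Theorem 1). To our knowledge, it is the first polynomial-time algorithm for this model.
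- We propose `ResVI+`, which also runs in polynomial time and has leading regret $\tilde O(\kappa^{-1}dH\sqrt T)$ (Theorem 2).
- We prove a matching lower bound (Theorem 3). Up to logarithms, dropping normalization multiplies the minimax regret of linear MDPs by exactly $\kappa^{-1}$.
- We characterize the links that can be learned with unknown next-state parameters (Theorem 4). They are the polynomials, all of which our algorithms cover. The softmax is excluded.

Appendix A discusses related work and the origins of the techniques.

## 2 Problem Setting

We consider an episodic MDP $(\mathcal S,\mathcal A,H,\{P_h\}_{h=1}^H,r)$ with rewards in $[0,1]$ and a fixed initial state $s_1$. The sets $\mathcal S$ and $\mathcal A$ are finite but arbitrarily large. We write $x=(s,a)$ and $P_hV(x)=\sum_{s'}P_h(s'\mid x)V(s')$. The value functions $V_h^\pi$, $V_h^*$ and $Q_h^*$ are defined as usual, with $V_{H+1}=0$.

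The agent plays $K\ge2$ episodes, so $T=KH$. In episode $k$ it uses a policy $\pi^k$ and visits $x_h^k=(s_h^k,a_h^k)$. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K(V_1^*-V_1^{\pi^k})(s_1).$$

### 2.1 Unnormalized Linear Markov Decision Processes (UL-MDPs)

**Assumption 1 (UL-MDP).** There are a known map $\psi:\mathcal S\times\mathcal A\to\mathbb R^d$ and unknown maps $\mu_h:\mathcal S\to\mathbb R^d$ such that
$$P_h(s'\mid x)=\frac{\psi(x)^\top\mu_h(s')}{Z_h(x)},\qquad Z_h(x)=\sum_{\tilde s}\psi(x)^\top\mu_h(\tilde s).$$

Any entrywise positive $\psi$ and $\mu_h$ define a UL-MDP, with no equation tying different next states together. Put $z_h=\sum_{s'}\mu_h(s')$ and $w_h^V=\sum_{s'}V(s')\mu_h(s')$. Then
$$P_hV(x)=\frac{\psi(x)^\top w_h^V}{\psi(x)^\top z_h}.\tag{1}$$

### 2.2 Assumptions

**Assumption 2 (Problem-dependent constant).** For a known $\kappa\in(0,1]$, we have $\kappa\le Z_h(x)\le1$ for all $x,h$.

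**Assumption 3 (Boundedness).** We have $\|\psi(x)\|\le1$ for all $x$, and $\|w_h^V\|\le\sqrt d$ for all $h$ and all $V:\mathcal S\to[0,1]$.

**Assumption 4 (Known reward).** The agent knows $r$, which need not be linear.

**Discussion of assumptions.** Rescaling $\mu_h$ does not change $P_h$, so Assumption 2 only says that $\min Z_h/\max Z_h\ge\kappa$. Linear MDPs are the case $\kappa=1$. This $\kappa$ places no lower bound on any transition probability. It therefore differs from the constant in [6, 7], which is at most $\mathcal U^{-2}$ when $\mathcal U$ states are reachable. Assumption 3 is the usual scaling [2], and it can always be arranged by a change of basis that depends only on $\psi$ (Lemma 10). Assumption 4 is as in [6, 7].

**Conventions.** The notation $\tilde O$ hides absolute constants and powers of $\iota=\log(2dHK/\kappa)$. We write $\mathrm{clip}_{[a,b]}(y)=\max\{a,\min\{b,y\}\}$. The algorithms and their analyses use the reward $\bar r=r/H$, so that values lie in $[0,1]$. The theorems are stated in the original scale. For a sufficiently large absolute constant $C_0$, set
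$$\gamma=C_0d^2\sqrt\iota,\qquad\beta=C_0\sqrt{d\iota}.$$

## 3 Algorithm for UL-MDPs with Polynomial Computational Cost

### 3.1 Algorithm: `ResVI`

**Resolvent estimation.** Regard $\chi(x)=\psi(x)\psi(x)^\top$ as a vector in the space of symmetric matrices with the Frobenius inner product. Given a *variance proxy* $v_h:\mathcal S\times\mathcal A\to[1/K,\infty)$, set $\Lambda_{1,h}=I$ and
$$\ell_{k,h}(x)=\|\chi(x)\|_{\Lambda_{k,h}^{-1}},\qquad\omega_{k,h}=\frac1{v_h(x_h^k)+\gamma\ell_{k,h}(x_h^k)},$$
$$\Lambda_{k+1,h}=\Lambda_{k,h}+\omega_{k,h}\,\chi(x_h^k)\otimes\chi(x_h^k).\tag{2}$$
For $V:\mathcal S\to[0,1]$, apply ridge regression to the matrix-valued responses $V(s')\chi$:
$$Y_{k,h}^V(x)=\sum_{t<k}\omega_{t,h}\big\langle\chi(x_h^t),\Lambda_{k,h}^{-1}\chi(x)\big\rangle\,V(s_{h+1}^t)\,\chi(x_h^t).$$
With $\mathrm i=\sqrt{-1}$, the estimate of $P_hV(x)$ and its bonus are
$$\hat P_h^kV(x)=\mathrm{clip}_{[0,1]}\,\mathrm{Re}\,\frac1{\psi(x)^\top\big(Y_{k,h}^V(x)+\mathrm i\gamma\ell_{k,h}(x)I\big)^{-1}\psi(x)},\qquad b_h^k(x)=\min\Big\{1,\frac{5d\gamma}{\kappa^2}\ell_{k,h}(x)\Big\}.\tag{3}$$

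To see why this works, ignore noise and regularization, and let $f=P_hV(x)$. Identity (1) then gives $Yz_h=f\,(\psi^\top z_h)\,\psi$. If $Y$ is invertible, multiplying by $\psi^\top Y^{-1}$ cancels the unknown normalizing constant and leaves $f=1/(\psi^\top Y^{-1}\psi)$. The imaginary shift makes this formula stable even when $Y$ is singular or indefinite.

**Optimistic value function.** We use (3) in optimistic value iteration. The exploration mode below is needed only in Section 4.

> **Algorithm 1: `ResVI` (Resolvent Value Iteration).** Use $v_h\equiv1$. In episode $k$:
> 1. Set $\rho_h^k=\bar r$ in standard mode, or $\rho_h^k=b_h^k/H$ in exploration mode.
> 2. Set $V_{H+1}^k=0$. For $h=H,\dots,1$, set $Q_h^k=\rho_h^k+\hat P_h^kV_{h+1}^k+b_h^k$ and $V_h^k(s)=\mathrm{clip}_{[0,1]}\max_aQ_h^k(s,a)$.
> 3. Play greedily with respect to $Q^k$ and update (2).

**Remark 1.** The matrix $Y_{k,h}^V(x)$ is linear in $\chi(x)$, and values are needed only at observed states. An episode therefore costs $O(d^6H+d^4|\mathcal A|HK)$ arithmetic operations.

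### 3.2 Regret Bound of `ResVI`

**Theorem 1 (Regret bound of `ResVI`).** Under Assumptions 1–4, Algorithm 1 in standard mode satisfies
$$\mathbb E\,\mathrm{Regret}(K)=\tilde O\big(\kappa^{-2}d^4H^{3/2}\sqrt T\big).$$

**Discussion of Theorem 1.** A UL-MDP is a low-rank MDP with the *unknown* feature $\psi/Z_h$. Representation-learning methods [10, 11] apply to it, but they need non-convex oracles and their sample complexity grows with $|\mathcal A|$. Approximating $1/Z_h$ by a polynomial gives known features, but accuracy $\varepsilon$ then uses $d^{\Theta(\log(1/\varepsilon))}$ of them when $d$ is large, even for $\kappa=1/2$. Theorem 1 avoids both costs.

**Proof Sketch of Theorem 1.** A deterministic inequality converts the residual $\|Yz_h-fZ_h\psi\|$ into an error bound for (3) (Lemma 2). This residual is the error of a linear regression, so concentration and covering control it (Lemma 4). The bonus is an elliptical norm of the fixed feature $\chi$, so the potential argument applies. Appendix C has the full proof.

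## 4 Statistically Optimal Algorithm for UL-MDPs

The resolvent estimator handles all value functions at once, but it loses powers of $d$ and $\kappa^{-1}$. We now build an optimal estimator for one fixed value function. We apply it to a reference function close to $V^*$ and leave only the small remainder to (3).

### 4.1 Algorithm: `ResVI+`

**Tight online estimation by probing.** Fix $V:\mathcal S\to[0,1]$. Let $\theta^*=(w_h^V,z_h)$ and $\varphi(x,q)=(\psi(x),-q\psi(x))\in\mathbb R^{2d}$. By (1),
$$\varphi(x,q)^\top\theta^*=Z_h(x)\big(P_hV(x)-q\big).\tag{4}$$
Thus the mean of $V(s')-q$ is linear in $\varphi(x,q)$ up to an unknown gain $1/Z_h(x)$. We choose the *probe* $q$ so that this gain cannot reverse the expected direction of an update.

Start from $A_{1,h}=I$ and $\theta_{1,h}=0$. Define the probe $q_h^k(x)$ by the first rule that applies:

- If $\varphi(x,0)^\top\theta_{k,h}\le0$, take $q_h^k(x)=0$.
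- If $\varphi(x,1)^\top\theta_{k,h}\ge0$, take $q_h^k(x)=1$.
- Otherwise take the root in $(0,1)$ of the affine function $q\mapsto\varphi(x,q)^\top\theta_{k,h}$.

Write $q_{k,h}=q_h^k(x_h^k)$ and $\varphi_{k,h}=\varphi(x_h^k,q_{k,h})$. Given a variance proxy $v_h$, update
$$\bar\omega_{k,h}=\frac1{v_h(x_h^k)+\kappa^{-1}\beta\|\varphi_{k,h}\|_{A_{k,h}^{-1}}},\qquad A_{k+1,h}=A_{k,h}+\bar\omega_{k,h}\varphi_{k,h}\varphi_{k,h}^\top,$$
$$\theta_{k+1,h}=A_{k+1,h}^{-1}\sum_{t\le k}\bar\omega_{t,h}\big(V(s_{h+1}^t)-q_{t,h}\big)\varphi_{t,h}.\tag{5}$$
The upper confidence bound on $P_hV(x)$ is
$$U_h^k(x)=\min_{q\in[0,1]}\Big\{q+3\kappa^{-1}\beta\|\varphi(x,q)\|_{A_{k,h}^{-1}}\Big\}.\tag{6}$$
This is a convex problem in one variable, which reduces to a quadratic equation.

**Reference and remainder.** An exploration stage supplies the reference function and the variance proxies.

> **Algorithm 2: `ResVI+`.**
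>
> *Stage 1.*
> 1. Run Algorithm 1 in exploration mode for $K_0=\lceil\kappa^{-8}d^{20}H^6\rceil$ episodes, or until the budget ends. Let $\hat P_h^\circ,b_h^\circ$ be the resulting estimator and bonus.
> 2. Set $V_{H+1}^\pm=0$ and $V_h^\pm(s)=\mathrm{clip}_{[0,1]}\max_a\{\bar r+\hat P_h^\circ V_{h+1}^\pm\pm b_h^\circ\}(s,a)$. Let $G_h=(V_h^+-V_h^-)_+$.
> 3. Set $v_h^{\rm ref}=\big(\hat P_h^\circ[(V_{h+1}^-)^2]-(\hat P_h^\circ V_{h+1}^-)^2\big)_++3b_h^\circ+1/K$ and $v_h^{\rm rem}=\hat P_h^\circ G_{h+1}+b_h^\circ+1/K$.
>
> *Stage 2.* Restart the episode counter. Start (5) afresh with target $V_{h+1}^-$ and proxy $v_h^{\rm ref}$. Start (2) afresh with proxy $v_h^{\rm rem}$. In each remaining episode $k$:
> 1. Set $V_{H+1}^k=0$. For $h=H,\dots,1$, set
> $$Q_h^k=\bar r+U_h^k+\hat P_h^k(V_{h+1}^k-V_{h+1}^-)+b_h^k,\qquad V_h^k(s)=\mathrm{clip}_{[V_h^-(s),V_h^+(s)]}\max_aQ_h^k(s,a).$$
> 2. Play greedily with respect to $Q^k$ and update (2) and (5).

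The running time is again polynomial in $d,H,K,|\mathcal A|$ and independent of $|\mathcal S|$.

### 4.2 Regret Bound of `ResVI+`

**Theorem 2 (Regret bound of `ResVI+`).** Under Assumptions 1–4, Algorithm 2 satisfies
$$\mathbb E\,\mathrm{Regret}(K)=\tilde O\big(\kappa^{-1}dH\sqrt T+\kappa^{-8}d^{20}H^7\big).$$

**Discussion of Theorem 2.** If the normalizing constant varies by at most a constant factor, the leading term equals the minimax regret of exactly normalized linear MDPs [3, 4, 5]. The algorithm achieves this without recovering the normalizing constant. The vector $\theta_{k,h}$ serves only to choose probes, and the confidence bound (6) is read from the Gram matrix.

**Proof Sketch of Theorem 2.** The probing rule gives $\|\theta^*\|_{A_{k,h}}=\tilde O(\sqrt d)$ (Lemma 7). By (4), this is a confidence bound that loses a single factor $\kappa^{-1}$. After Stage 1, the remainder has small variance under every policy (Lemma 6), which offsets the larger bonus in (3). The total variance of the reference is $O(1)$ per episode, which gives the optimal dependence on $H$. Appendix D has the full proof.

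## 5 Lower Bounds

**Theorem 3 (Minimax lower bound).** There are absolute constants $C,c>0$ with the following property. Let $\kappa\le1/2$, $H\ge2$, $d\ge C\log(1/\kappa)$ and $K\ge\kappa^{-2}d^2H$. For every algorithm, there is an MDP satisfying Assumptions 1–4 on which
$$\mathbb E\,\mathrm{Regret}(K)\ge c\,\kappa^{-1}dH\sqrt T.$$

**Discussion of Theorem 3.** The leading term of Theorem 2 is thus optimal in $\kappa$, $d$, $H$ and $T$ simultaneously, up to logarithms. In contrast with MNL-MDPs, the problem-dependent constant cannot be moved to a lower-order term. In the hard instance, the normalizing constant is smallest at the optimal action. The signal that locates this action is weaker by a factor $\kappa$ at actions far from it. The proof is in Appendix E.

**General links.** Let $g:[-1,1]\to(0,\infty)$ be continuous. A *$g$-MDP* has known rewards and transitions
$$P_h(s'\mid x)=\frac{g(\phi(x)^\top\vartheta_h(s'))}{\sum_{\tilde s}g(\phi(x)^\top\vartheta_h(\tilde s))},$$
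where the known $\phi$ and the unknown $\vartheta_h$ take values in the unit ball of $\mathbb R^d$. Call $g$ *learnable* if, for some $C,\alpha>0$, an algorithm has expected regret at most $C(dH)^CK^{1-\alpha}$ on every $g$-MDP, whatever $|\mathcal S|$ and $|\mathcal A|$ are.

**Theorem 4 (Learnable links).** The link $g$ is learnable if and only if it is a polynomial.

**Discussion of Theorem 4.** A polynomial link gives a UL-MDP in tensor features, so our algorithms cover every learnable link. The softmax link $g(t)=e^{Bt}$ is not learnable for any $B>0$. The polynomial guarantees for MNL-MDPs therefore rely on the next-state features being known. The proof is in Appendix F.

## 6 Conclusions

Linear MDPs can be learned efficiently without the constraint that their scores sum to one. After a polynomial burn-in, the minimax regret is $\tilde\Theta(\kappa^{-1}dH\sqrt T)$ in the range of Theorem 3, and a polynomial-time algorithm attains it. Among continuous positive links with unknown next-state parameters, those that reduce to this model are the only learnable ones.

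## Appendix A. Related Work

| Algorithm | Model | Sums to one automatically | Needs next-state features | Leading regret |
|---|---|---|---|---|
| `LSVI-UCB` [2] | Linear | No | No | $d^{3/2}H^{3/2}\sqrt T$ |
| `LSVI-UCB++` [3] | Linear | No | No | $dH\sqrt T$ |
| `ORRL-MNL` [7] | MNL | Yes | Yes | $d^{3/2}H^{3/2}\sqrt T$ |
| Optimistic algorithms of [7, 9] | MNL | Yes | Yes | $dH^{3/2}\sqrt T$ |
| `LIVAROT` [12] | MNL | Yes | Yes | $\bar\sigma dH^{3/2}\sqrt T$ |
| `ResVI+` (**this work**) | UL | Yes | No | $\kappa^{-1}dH\sqrt T$ |

Here $\bar\sigma\le1/2$ is the variance parameter of [12]. Neither of the MNL and UL models contains the other at the same dimension.

**RL with normalized transition models.** Work on MNL-MDPs [6, 7, 9, 12] and exponential families [13] assumes known next-state features. Multinomial logistic bandits with one unknown vector per outcome [14] drop that assumption, but the bounds there grow with the number of outcomes. Methods for low-rank MDPs [8, 10, 11] and general function classes [15] rely on optimization oracles.

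**Origins of the techniques.**

- Clearing the denominator, as in (4), is classical in rational fitting [16].
- Predicting at a root of a test function is the idea of defensive forecasting [17].
- Lemma 1 adapts the online Newton analysis of [18] and [7, Lemma 1], with the uncertainty weights of [19].
- Optimistic value iteration with covering follows [2], exploration by bonuses follows [20], and the reference decomposition follows [21].
- Theorem 3 uses the chain structure of [5]. The hardness of flat ridge functions, used in Theorem 4, is known for bandits [22].

To our knowledge, the estimator (3), the analysis of probing under an unknown gain, and the use of normalization in the hard instances are new.

## Appendix B. Notations & Definitions

Let $\mathbb V_hV=P_h(V^2)-(P_hV)^2$ and $\Gamma_m=2m\log(1+2K^2)$. The symbol $\mathbb E_\pi$ averages over a fresh trajectory $(x_1,\dots,x_H)$ of $\pi$, with all estimates held fixed.

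A *resolvent pair* $(F,b)$ consists of the two functions in (3) obtained by substituting $Y=M\chi(x)$ and $\ell=\|N\chi(x)\|$. Here $M,N$ are linear operators on symmetric matrices with $\|M\|\le K^2$ and $(2K)^{-1}I\preceq N\preceq I$. All weights are at most $K$, so $(\hat P_h^kV,b_h^k)$ is always a resolvent pair, with $N=\Lambda_{k,h}^{-1/2}$.

We use the following families of functions $\mathcal S\to[0,1]$. In each, $(F,b)$ ranges over resolvent pairs.

- $\mathcal V_0$ consists of zero and the functions $\mathrm{clip}_{[0,1]}\max_a\{c_1\bar r+F+c_2b\}$ with $c_1\in\{0,1\}$ and $c_2\in\{-1,1,1+1/H\}$.
- $\mathcal V_1=\{V,\ V^2,\ (V-V')_+:V,V'\in\mathcal V_0\}$.
- Given Stage 1, $\mathcal W_h$ consists of the functions $\mathrm{clip}_{[V_h^-,V_h^+]}\max_a\{\bar r+U+F+b\}-V_h^-$, where $U(x)=\min_{q\in[0,1]}\{q+3\kappa^{-1}\beta\|N'\varphi(x,q)\|\}$ and $\|N'\|\le1$.

Algorithm 1 and Stage 1 apply (3) only to members of $\mathcal V_1$. At step $h$, Stage 2 applies it only to members of $\mathcal W_{h+1}$.

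## Appendix C. Detailed Regret Analysis for `ResVI` (Theorem 1)

### C.1 Concentration under an Unknown Gain

**Lemma 1.** Let $\theta^*\in\mathbb R^m$, $\kappa_0\in(0,1]$, $\delta\in(0,1)$ and $\beta_0\ge6$. For $t\le K$, let $\varphi_t\in\mathbb R^m$ and $v_t\ge1/K$ be $\mathcal F_t$-measurable, with $\|\varphi_t\|^2\le2$. Let $y_t$ be $\mathcal F_{t+1}$-measurable. Define
$$A_t=I+\sum_{j<t}\omega_j\varphi_j\varphi_j^\top,\quad\theta_t=A_t^{-1}\sum_{j<t}\omega_jy_j\varphi_j,\quad\ell_t=\|\varphi_t\|_{A_t^{-1}},\quad\omega_t=\frac1{v_t+\beta_0\ell_t/\kappa_0}.$$

(a) On every sample path and for all $n\le K$,
$$\sum_{t\le n}\ell_t\le\sqrt{\Gamma_m\sum_{t\le n}v_t}+\frac{\Gamma_m\beta_0}{\kappa_0}.$$

(b) Put
$$\eta_t=y_t-\mathbb E[y_t\mid\mathcal F_t],\qquad u_t=\mathbb E[y_t\mid\mathcal F_t]-\varphi_t^\top\theta_t,\qquad D_t=\varphi_t^\top(\theta^*-\theta_t).$$
Suppose that $|\eta_t|\le1$, $\mathbb E[\eta_t^2\mid\mathcal F_t]\le v_t$, and $D_t=c_tu_t$ for some $c_t\in[\kappa_0,1]$. If $\beta_0^2\ge\|\theta^*\|^2+3\Gamma_m+32\log(1/\delta)$, then with probability at least $1-\delta$, for all $n\le K$,
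$$\|\theta_{n+1}-\theta^*\|_{A_{n+1}}^2+\frac14\sum_{t\le n}\omega_tD_t^2\le\beta_0^2.$$

*Proof.* Put $\lambda_t=\omega_t\ell_t^2$. Since $\omega_t\ell_t\le\kappa_0/\beta_0$ and $\ell_t\le\sqrt2$, we have $\lambda_t\le\kappa_0/4$. As $\omega_t\le K$,
$$\sum_{t\le n}\lambda_t\le2\sum_{t\le n}\log(1+\lambda_t)=2\log\det A_{n+1}\le\Gamma_m.$$
By Cauchy–Schwarz, $L=\sum_{t\le n}\ell_t$ satisfies $L^2\le\Gamma_m(\sum_{t\le n}v_t+\beta_0L/\kappa_0)$. This proves (a).

For (b), let $E_t=\|\theta_t-\theta^*\|_{A_t}^2$. Expanding the recursion $\theta_{t+1}=\theta_t+\omega_t(u_t+\eta_t)A_{t+1}^{-1}\varphi_t$ gives
$$E_{t+1}\le E_t+\omega_t\big[D_t^2-2(u_t+\eta_t)D_t+\lambda_t(u_t+\eta_t)^2\big].$$
The condition on $c_t$ gives
$$D_t^2-2u_tD_t+2\lambda_tu_t^2\le(c_t^2-2c_t+\kappa_0/2)u_t^2\le-c_tu_t^2/2\le-D_t^2/2.$$
Use $(u_t+\eta_t)^2\le2u_t^2+2\eta_t^2$ and $\omega_t\mathbb E[\eta_t^2\mid\mathcal F_t]\le1$ to obtain
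$$E_{t+1}\le E_t-\tfrac12\omega_tD_t^2+2\lambda_t+X_t,\qquad X_t=-2\omega_tD_t\eta_t+2\omega_t^2\ell_t^2\big(\eta_t^2-\mathbb E[\eta_t^2\mid\mathcal F_t]\big).$$

If $E_t\le\beta_0^2$, then $|\omega_tD_t|\le\omega_t\ell_t\beta_0\le1$. Hence $X_t\mathbf 1\{E_t\le\beta_0^2\}$ is a martingale difference bounded by $3$. Its conditional second moment is at most $8\omega_tD_t^2+8\lambda_t$. By Lemma 8 with $\zeta=1/32$, with probability at least $1-\delta$ and for all $n$,
$$\sum_{t\le n}X_t\mathbf 1\{E_t\le\beta_0^2\}\le\frac14\sum_{t\le n}(\omega_tD_t^2+\lambda_t)+32\log(1/\delta).$$
On this event, $E_1,\dots,E_n\le\beta_0^2$ implies
$$E_{n+1}+\frac14\sum_{t\le n}\omega_tD_t^2\le\|\theta^*\|^2+3\Gamma_m+32\log(1/\delta)\le\beta_0^2.$$
Induction from $E_1=\|\theta^*\|^2$ completes the proof. ∎

### C.2 Bound on Prediction Error

**Lemma 2 (Resolvent inequality).** Let $Y$ be real symmetric, $\tau>0$, $f\in\mathbb R$ and $\psi,z\in\mathbb R^d$. Suppose that $Z=\psi^\top z\ge\kappa$, $\|z\|\le\sqrt d$ and $\|Yz-fZ\psi\|\le2\sqrt d\,\tau$. Then $c=1/(\psi^\top(Y+\mathrm i\tau I)^{-1}\psi)$ is well defined, and $|c-f|\le5d\tau/\kappa^2$.

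*Proof.* Let $R=(Y+\mathrm i\tau I)^{-1}$. The imaginary part of $\psi^\top R\psi$ is $-\tau\|R\psi\|^2\ne0$, so $c$ is defined. The vector $u=cR\psi$ satisfies
$$\psi^\top u=1,\qquad(Y+\mathrm i\tau I)u=c\psi.$$
Multiply the second equation by the conjugate transpose of $u$ and take imaginary parts. This gives $\tau\|u\|^2=\mathrm{Im}\,c\le|c-f|$.

Now multiply the same equation by $z^\top$. With $e=Yz-fZ\psi$, symmetry of $Y$ gives $Z(c-f)=(e+\mathrm i\tau z)^\top u$. Hence
$$\kappa^2|c-f|^2\le(\|e\|^2+\tau^2\|z\|^2)\|u\|^2\le5d\tau|c-f|.\qquad∎$$

**Lemma 3 (Covering).** If $C_0$ is large enough, each of $\mathcal V_1$ and $\mathcal W_h$ contains a $1/(2K^2)$-cover of itself in the supremum norm whose log-cardinality is at most $\gamma^2/100$.

*Proof.* Assumptions 2 and 3 give $\|\chi(x)\|=\|\psi(x)\|^2\ge\kappa^2/d$. Every resolvent pair therefore has $\|Y\|\le K^2$ and $\tau=\gamma\ell\ge\kappa^2/(dK)$. These constraints define a convex set of pairs $(Y,\tau)$.

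In the notation of Lemma 2, the differential of $c$ is $u^\top(\mathrm dY+\mathrm i\,\mathrm d\tau\,I)u$. Since $|c|\le1/(\tau\|R\psi\|^2)$,
$$\|u\|\le\frac1{\tau\|R\psi\|}\le\frac{\|Y\|+\tau}{\tau\|\psi\|}\le(2dK/\kappa)^{O(1)}.$$
So $(F,b)$ is Lipschitz in $(M,N)$, uniformly in $x$, with constant $(C_0dHK/\kappa)^{O(1)}$. The function $U$ is $3\sqrt2\beta/\kappa$-Lipschitz in $N'$. Sums, differences, maxima, clipping and squaring on $[0,1]$ change Lipschitz constants by constant factors.

Each family is thus a union of $O(1)$ Lipschitz images of polynomially bounded subsets of $\mathbb R^{O(d^4)}$. The volume bound gives log-cardinality $O(d^4(\iota+\log C_0))$. This is at most $C_0^2d^4\iota/100$ for large $C_0$. ∎

**Lemma 4 (Bound on prediction error).** Run (2) for at most $K$ episodes under any adaptive policies. For each $h$, let $\mathcal C_h$ be a family of $[0,1]$-valued functions, fixed before the run, with a cover as in Lemma 3. Suppose $\mathbb V_hV\le v_h$ for all $V\in\mathcal C_h$. Then with probability at least $1-1/K$,
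$$|\hat P_h^kV(x)-P_hV(x)|\le b_h^k(x)\qquad\text{for all }k,h,x\text{ and }V\in\mathcal C_h.$$

*Proof.* Fix $h$ and drop it from the notation. A subscript $t$ denotes evaluation at $x_h^t$. Put $\eta_t^V=V(s_{h+1}^t)-P_hV(x_h^t)$.

For $V$ in the cover and a coordinate $j\in[d]$, apply Lemma 1(b) with
$$\varphi_t=\chi_t,\qquad y_t=\eta_t^VZ_t\psi_{t,j},\qquad\theta^*=0,\qquad\kappa_0=1,\qquad\beta_0=\gamma.$$
Here $\mathcal F_t$ is the history up to the choice of $x_h^t$. The responses are centered, so $D_t=u_t$. They are bounded by $1$ and have conditional variance at most $v_h(x_h^t)$. For large $C_0$ we may take $\delta=e^{-\gamma^2/100}/(dHK)$, and then take a union bound over the cover, $j$ and $h$.

Replacing $V$ by its nearest cover element changes each $\eta_t^V$ by at most $K^{-2}$, and $\sum_t\omega_t\le K^2$. So with probability at least $1-1/K$, for all $k,h,j$ and $V\in\mathcal C_h$,
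$$\Big\|\sum_{t<k}\omega_t\eta_t^VZ_t\psi_{t,j}\chi_t\Big\|_{\Lambda_k^{-1}}\le\gamma+1.\tag{7}$$

Fix $x$. Put $f=P_hV(x)$, $\ell=\ell_k(x)$ and $\alpha_t=\omega_t\langle\chi_t,\Lambda_k^{-1}\chi(x)\rangle$. Then $\sum_{t<k}\alpha_t\chi_t=\chi(x)-\Lambda_k^{-1}\chi(x)$. By (1), $P_hV(x_h^t)\,\chi_tz=\chi_tw^V$ and $\chi(x)w^V=fZ(x)\psi(x)$. Therefore
$$Y_k^V(x)z-fZ(x)\psi(x)=-\big(\Lambda_k^{-1}\chi(x)\big)w^V+\sum_{t<k}\alpha_t\eta_t^VZ_t\psi_t.$$
The first term has norm at most $\sqrt d\,\ell$ because $\Lambda_k\succeq I$. By (7), each coordinate of the second is at most $(\gamma+1)\ell$ in absolute value. The total norm is at most $2\sqrt d\,\gamma\ell$, so Lemma 2 applies with $\tau=\gamma\ell$. Taking the real part and clipping can only reduce the error, and they make it at most $1$. ∎

### C.3 Optimism

**Lemma 5.** Let $V^*$ and $V^\pi$ denote values for rewards $\rho_h\in[0,1/H]$. Let $V_{H+1}=0$ and $V_h=\mathrm{clip}_{[L_h,M_h]}\max_aQ_h$, where $L_h\le V_h^*\le M_h$. Suppose $0\le Q_h-\rho_h-P_hV_{h+1}\le e_h$. Then the greedy policy $\pi$ satisfies
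$$V_h^*(s)\le V_h(s)\le V_h^\pi(s)+\mathbb E_\pi\Big[\sum_{j\ge h}e_j(x_j)\,\Big|\,s_h=s\Big].$$

*Proof.* If $V_{h+1}\ge V_{h+1}^*$, then $\max_aQ_h\ge V_h^*\ge L_h$. Since $M_h\ge V_h^*$, it follows that $V_h^*\le V_h\le\max_aQ_h$. This proves the first inequality by backward induction. At $x=(s,\pi_h(s))$ it also gives
$$(V_h-V_h^\pi)(s)\le e_h(x)+P_h(V_{h+1}-V_{h+1}^\pi)(x).$$
Unrolling proves the second inequality. ∎

### C.4 Regret Bound of `ResVI`

*Proof of Theorem 1.* In either mode, Lemma 1(a) with $v_t=1$ and $m\le d^2$ gives, on every sample path,
$$\sum_{k\le n}\sum_hb_h^k(x_h^k)=\tilde O\big(\kappa^{-2}d^4H\sqrt n+\kappa^{-2}d^7H\big).\tag{8}$$
Apply Lemma 4 with $\mathcal C_h=\mathcal V_1$. On its event, Lemma 5 bounds the regret of episode $k$ by $2\mathbb E_{\pi^k}\sum_hb_h^k(x_h)$. This quantity is always nonnegative, and its expectation is $2\mathbb E\sum_hb_h^k(x_h^k)$. The failure event adds at most $1$ to the expected regret.

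Multiplying (8) by $H$ proves the theorem when $K\ge d^6$. Otherwise the regret is at most $HK\le Hd^3\sqrt K$. ∎

## Appendix D. Detailed Regret Analysis for `ResVI+` (Theorem 2)

If $K\le K_0$, the regret is at most $HK_0$ and the theorem holds. Assume $K>K_0$. Let $\mathcal E$ be the event of Lemma 4 for Stage 1 with $\mathcal C_h=\mathcal V_1$, and put
$$\varepsilon=\max_\pi\mathbb E_\pi\sum_hb_h^\circ(x_h).$$

### D.1 Accuracy of the Reference

**Lemma 6.** We have $\mathbb E[\varepsilon\mathbf 1_{\mathcal E}]=\tilde O(\kappa^2d^{-6}H^{-1})$. On $\mathcal E$, the following hold.

(a) $V_h^-\le V_h^*\le V_h^+$.

(b) $\mathbb V_hV_{h+1}^-\le v_h^{\rm ref}$, and $\mathbb V_hW\le v_h^{\rm rem}$ for all $W\in\mathcal W_{h+1}$.

(c) For every policy $\pi$,
$$\mathbb E_\pi\sum_hv_h^{\rm rem}(x_h)\le6H\varepsilon+H/K,\qquad\mathbb E_\pi\sum_hv_h^{\rm ref}(x_h)\le4+14H\varepsilon+H/K.$$

*Proof.* The bonuses are nonincreasing in $k$. On $\mathcal E$, Lemma 5 with reward $b_h^k/H$ therefore gives
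$$\varepsilon/H\le V_1^k(s_1)\le3\,\mathbb E_{\pi^k}\sum_hb_h^k(x_h)\qquad(k\le K_0).$$
Average over $k$ and use (8) with $K_0\ge d^6$. This gives $\mathbb E[\varepsilon\mathbf 1_{\mathcal E}]=\tilde O(\kappa^{-2}d^4H^2/\sqrt{K_0})$, which is the first claim.

(a) Lemma 5 gives $0\le V_h^+-V_h^*\le2\mathbb E_{\pi^+}[\sum_{j\ge h}b_j^\circ(x_j)\mid s_h]$, where $\pi^+$ is the corresponding greedy policy. Also,
$$P_hV_{h+1}^--2b_h^\circ\le\hat P_h^\circ V_{h+1}^--b_h^\circ\le P_hV_{h+1}^-.$$
Backward induction then gives $0\le V_h^*-V_h^-\le2\mathbb E_{\pi^*}[\sum_{j\ge h}b_j^\circ(x_j)\mid s_h]$. This proves (a). Following any $\pi$ before step $h$ and then switching to $\pi^+$ or $\pi^*$ is again a policy, so
$$\mathbb E_\pi G_h(s_h)\le4\varepsilon.\tag{9}$$

(b) The variance estimate in $v_h^{\rm ref}$ has error at most $3b_h^\circ$. Hence
$$\mathbb V_hV_{h+1}^-\le v_h^{\rm ref}\le\mathbb V_hV_{h+1}^-+6b_h^\circ+1/K,\qquad P_hG_{h+1}\le v_h^{\rm rem}\le P_hG_{h+1}+2b_h^\circ+1/K.\tag{10}$$
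Every $W\in\mathcal W_{h+1}$ satisfies $0\le W\le G_{h+1}\le1$, so $\mathbb V_hW\le P_hG_{h+1}$.

(c) The first bound follows from (9) and (10). For the second, note that
$$\mathbb V_hV_{h+1}^-\le2\mathbb V_hV_{h+1}^*+2P_hG_{h+1}.$$
Since $0\le P_hV_{h+1}^*(x_h)\le V_h^*(s_h)\le1$, every policy satisfies
$$\mathbb E_\pi\sum_h\mathbb V_hV_{h+1}^*(x_h)\le\mathbb E_\pi\sum_h\Big[V_h^*(s_h)^2-\big(P_hV_{h+1}^*(x_h)\big)^2\Big]\le2\,\mathbb E_\pi\sum_h\big[V_h^*(s_h)-P_hV_{h+1}^*(x_h)\big]\le2.$$
The last sum telescopes to $V_1^*(s_1)$ in expectation. Combining this with (9) and (10) proves the second bound. ∎

### D.2 Bound on Prediction Error

**Lemma 7 (Probing).** Condition on an outcome of Stage 1 in $\mathcal E$. With probability at least $1-1/K$, for all $k,h,x$ in Stage 2,
$$0\le U_h^k(x)-P_hV_{h+1}^-(x)\le6\kappa^{-1}\beta\,\|\varphi(x,q_h^k(x))\|_{A_{k,h}^{-1}}.$$

*Proof.* Fix $h$ and drop it from the notation. Let $f=P_hV_{h+1}^-$, and let $\theta^*$ be the vector in (4), so that $\|\theta^*\|^2\le2d$. We apply Lemma 1(b) to (5), with $\kappa_0=\kappa$, $\beta_0=\beta$ and $\delta=1/(HK)$. The noise is bounded by $1$, and Lemma 6(b) supplies the variance condition.

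To check the gain condition, put $e_t=f(x^t)-q_t$ and $o_t=-\varphi_t^\top\theta_t$. The three probing rules give, respectively,
$$e_t,o_t\ge0,\qquad e_t,o_t\le0,\qquad o_t=0.$$
In every case $e_to_t\ge0$. By (4), $u_t=e_t+o_t$ and $D_t=Z(x^t)e_t+o_t$. Hence $D_t=c_tu_t$ for some $c_t\in[\kappa,1]$. Moreover, $|\varphi_t^\top\theta^*|=Z(x^t)|e_t|\le|D_t|$.

Lemma 1(b) now gives, for all $k$,
$$\|\theta^*\|_{A_k}^2\le\|\theta^*\|^2+\sum_{t<k}\bar\omega_tD_t^2\le5\beta^2.$$
By (4) and Cauchy–Schwarz, every $x$ and $q$ satisfy
$$|f(x)-q|\le3\kappa^{-1}\beta\|\varphi(x,q)\|_{A_k^{-1}}.$$
So every candidate in the minimum (6) is at least $f(x)$, and the candidate $q=q^k(x)$ gives the upper bound. A union bound over $h$ completes the proof. ∎

### D.3 Regret Bound of `ResVI+`

*Proof of Theorem 2.* Condition on an outcome of Stage 1 in $\mathcal E$. The families $\mathcal W_{h+1}$ are then fixed, and Lemma 4 applies to Stage 2 by Lemma 6(b). On the events of Lemmas 4 and 7, Lemma 5 applies with $L_h=V_h^-$, $M_h=V_h^+$ and
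$$e_h^k(x)=6\kappa^{-1}\beta\|\varphi(x,q_h^k(x))\|_{A_{k,h}^{-1}}+2b_h^k(x).$$
As in the proof of Theorem 1, the conditional expected regret of Stage 2 is at most $2+\mathbb E\sum_{k,h}e_h^k(x_h^k)$.

Apply Lemma 1(a) to both estimators. Then use Cauchy–Schwarz over $h$, Jensen's inequality and Lemma 6(c):
$$\begin{aligned}
\mathbb E\sum_{k,h}e_h^k(x_h^k)&\le\frac{6\beta}\kappa\Big(\sqrt{H\Gamma_{2d}(4K+14HK\varepsilon+H)}+\frac{H\Gamma_{2d}\beta}\kappa\Big)\\
&\quad+\frac{10d\gamma}{\kappa^2}\Big(\sqrt{H\Gamma_{d^2}(6HK\varepsilon+H)}+H\Gamma_{d^2}\gamma\Big)\\
&=\tilde O\big(\kappa^{-1}d\sqrt{HK}+\kappa^{-2}d^4H\sqrt{K\varepsilon}+\kappa^{-2}d^7H\big).
\end{aligned}$$

Now average over Stage 1. By Lemma 6, $\mathbb E[\sqrt\varepsilon\,\mathbf 1_{\mathcal E}]=\tilde O(\kappa d^{-3}H^{-1/2})$, so the second term is of the same order as the first. Stage 1 costs at most $K_0$, and the failure of $\mathcal E$ costs at most $1$. Multiplying by $H$ restores the original scale and proves the theorem. ∎

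## Appendix E. Proof of the Minimax Lower Bound (Theorem 3)

**The instances.** Let $n=d-2$, $\mathcal S=\{0,1\}$ and $\mathcal A=\{\pm n^{-1/2}\}^n$. The initial state is $0$ and has reward $0$. State $1$ is absorbing and has reward $1$. The features are $\psi(0,a)=(1,a,0)$ and $\psi(1,a)=(0,0,1)$.

Draw $\xi_1,\dots,\xi_H$ independently and uniformly from $\mathcal A$. Put
$$Z(t)=\kappa+\frac{(1-\kappa)(1-t)}2,\qquad f(t)=\frac\kappa{Z(t)},\qquad\Delta=\frac{2^{-11}n}{\kappa\sqrt{HK}}\le\frac{2^{-11}}H.$$
At $(0,a)$ and step $h$, let $t=a^\top\xi_h$. Give state $1$ the score $Z(t)/(2H)+\kappa\Delta$, and let the two scores sum to $Z(t)\in[\kappa,1]$. At $(1,a)$, give state $1$ the score $1$ and state $0$ the score $0$. All scores are linear in $\psi$, so Assumptions 1 and 2 hold. Lemma 10 provides Assumption 3. We have
$$P_h(1\mid0,a)=\frac1{2H}+\Delta f(a^\top\xi_h)\in\Big[\frac1{2H},\frac1H\Big].$$

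Bernoulli parameters $p,p'$ in this interval satisfy $\mathrm{kl}(p,p')\le4H(p-p')^2$. The function $f$ is increasing with $f(1)=1$. Since $\kappa\le1/2$, on $t\le1/2$ we have $f\le4/5$ and $f'\le16\kappa$.

**Cost of a poor action.** Fix $h\le H/2$. Under any policy, the agent stays in state $0$ throughout the episode with probability at least $(1-1/H)^{H-1}\ge1/e$. The same bound gives $V_{h+1}^*(1)-V_{h+1}^*(0)\ge(H-h)/e\ge H/6$. Therefore
$$V_h^*(0)-Q_h^*(0,a)\ge H\Delta/30\qquad\text{whenever }a^\top\xi_h\le1/2.\tag{11}$$
Let $N$ count the episodes with $s_h^k=0$ and $(a_h^k)^\top\xi_h>1/2$. We will show that $\mathbb EN\le K/5$.

**Flattening the peak.** Let $\mathbb P$ be the joint law of the hidden vectors and the interaction. Let $\mathbb Q$ be the same law with $f(t)$ replaced by $f(\min\{t,1/2\})$ at step $h$. Put $N_0=\lfloor1/(200H\Delta^2)\rfloor\ge1$.

The two laws differ only at the transitions counted by $N$. Stop the interaction when the count reaches $N_0$. The relative entropy between the stopped laws is at most $4H\Delta^2N_0\le1/50$. By Pinsker's inequality,
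$$\mathbb P(N\ge N_0)\le\mathbb Q(N\ge N_0)+0.1.$$

**Information in the flattened model.** Let $X$ be the interaction history together with $(\xi_j)_{j\ne h}$. Flipping one coordinate of $\xi_h$ changes $a^\top\xi_h$ by $2/n$. Under $\mathbb Q$, it therefore changes a transition probability by at most $32\kappa\Delta/n$. Independence of the coordinates, convexity and the chain rule for relative entropy give
$$I_{\mathbb Q}(\xi_h;X)\le\sum_{j=1}^nI_{\mathbb Q}(\xi_{h,j};X\mid\xi_{h,-j})\le n\cdot K\cdot4H\Big(\frac{32\kappa\Delta}n\Big)^2=\frac n{1024}.$$

If $X$ and $\xi_h$ were independent, Hoeffding's inequality would give $\mathbb EN\le Ke^{-n/8}$. Also, $K/N_0\le400HK\Delta^2\le n^2/\kappa^2$. Under the product of the marginals, the event $\{N\ge N_0\}$ thus has probability at most $n^2\kappa^{-2}e^{-n/8}$. This is at most $e^{-n/16}$ when $C$ is large. Lemma 9 gives
$$\mathbb Q(N\ge N_0)\le\frac{n/1024+\log2}{n/16}\le0.05.$$
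For large $C$ we also have $N_0/K\le2^{22}\kappa^2/(200n^2)\le0.05$. Hence $\mathbb E_{\mathbb P}N\le N_0+0.15K\le K/5$.

**Conclusion.** In expectation, at least $(1/e-1/5)K\ge K/6$ episodes incur the gap (11) at step $h$. The expected regret equals $\mathbb E\sum_{k,h}[V_h^*(s_h^k)-Q_h^*(x_h^k)]$. Averaged over the hidden vectors, it is at least
$$\lfloor H/2\rfloor\cdot\frac K6\cdot\frac{H\Delta}{30}\ge c\,\kappa^{-1}d\sqrt{H^3K}.$$
Some choice of the hidden vectors attains this bound. ∎

## Appendix F. Proof of the Characterization of Links (Theorem 4)

**Polynomial links.** Let $g(t)=\sum_{j\le p}g_jt^j$. Put
$$\psi=\frac{(\phi^{\otimes j})_{j\le p}}{\sqrt{p+1}},\qquad\mu_h=\frac{\sqrt{p+1}}{|\mathcal S|\max g}\,(g_j\vartheta_h^{\otimes j})_{j\le p}.$$
This is a UL-MDP of dimension $O_g(d^p)$ with $\kappa=\min g/\max g$. We have $\|\psi\|\le1$ and $\|w_h^V\|=O_g(1)$, so appending $O_g(1)$ zero coordinates ensures Assumption 3. By Theorem 1, $g$ is learnable.

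**A nonvanishing derivative.** Now suppose that $g$ is not a polynomial, and fix $m\ge2$. The $m$-th distributional derivative of $g$ on $(-1,1)$ is nonzero. Every test function is a difference of two nonnegative test functions. So there is a smooth probability density $\varrho$, supported in some $[-y_0,y_0]\subset(-1,1)$, such that
$$\tilde g(u)=\int g(y+u)\varrho(y)\,dy$$
has $\tilde g^{(m)}(0)\ne0$. Fix $c_0\in(y_0,1)$ and a small $\eta>0$, depending only on $g$ and $m$.

**The instances.** Let $H=2$, $n=d-1$ and $\mathcal A=\{\pm n^{-1/2}\}^n$. Draw $\xi$ uniformly from $\mathcal A$. The states are $s_1$ and two classes $\mathcal S_+,\mathcal S_-$ of $M$ states each. The reward is $1$ on $\mathcal S_+$ and $0$ elsewhere.

Set $\phi(s_1,a)=(c_0,\sqrt{1-c_0^2}\,a)$. Each state in the two classes has a type $(y,j)\in[-y_0,y_0]\times\{0,\dots,m\}$ and the parameter
$$\vartheta_1=\Big(\frac y{c_0},\ \frac{j\eta\,\xi}{\sqrt{1-c_0^2}}\Big).$$
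This lies in the unit ball for small $\eta$. All other features and parameters are zero. Under action $a$, a state of type $(y,j)$ has score $g(y+j\eta t)$, where $t=a^\top\xi$.

Choose the types so that their empirical laws converge weakly as $M\to\infty$. In the limit, $y\sim\varrho$ and, independently, $j\sim\mathrm{Bin}(m,1/2)$ conditioned on one parity in $\mathcal S_+$ and on the other in $\mathcal S_-$. The probability of reaching $\mathcal S_+$ then converges to
$$p(t)=\frac12\pm\frac{\sum_j(-1)^{m-j}\binom mj\tilde g(j\eta t)}{2\sum_j\binom mj\tilde g(j\eta t)}.$$
The numerator is an $m$-th finite difference, so it equals $(\eta t)^m\tilde g^{(m)}(u)$ for some $|u|\le m\eta$. For small $\eta$ and the right choice of parities,
$$p(t)=\tfrac12+B(t)\,t^m,\qquad0<B_0\le B(t)\le\tfrac14,$$
where $B_0$ does not depend on $d$.

**State labels carry no information.** Assign types to states by a uniformly random permutation within each class. A state seen for the first time then has a uniformly random unused label from its class. Over $K$ episodes, the first transition repeats a state or returns to $s_1$ with probability $O_g(K^2/M)$.

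Consider the Bernoulli bandit with means $p(a^\top\xi)$. It can simulate any MDP algorithm by giving that algorithm a fresh random label from the observed class. For fixed $d$ and $K$, the total variation error of the simulation tends to zero as $M\to\infty$, uniformly over algorithms. It therefore suffices to bound the regret in this bandit.

**Conclusion.** Take $K=d^{m-1}$, and compare with the null bandit whose means are all $1/2$. Under the null law, the actions are independent of $\xi$. Hence
$$\mathbb E|a^\top\xi|\le n^{-1/2},\qquad\mathbb E(a^\top\xi)^{2m}\le(2m-1)!!/n^m\le(m/n)^m.$$
The relative entropy from the null joint law of $\xi$ and the history to the true joint law is at most $K(m/n)^m$. This tends to zero as $d\to\infty$. By Pinsker's inequality, $\mathbb E|a^\top\xi|=o(1)$ under the true law as well, uniformly over episodes.

The expected regret is thus at least $(B_0-o(1))K$. If $g$ were learnable, it would be at most $C(2d)^Cd^{-\alpha(m-1)}K$. For $m>1+C/\alpha$ and large $d$, these bounds contradict each other. ∎

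## Appendix G. Auxiliary Lemmas

**Lemma 8 (Freedman's inequality).** Let $X_t$ be $\mathcal F_{t+1}$-measurable, with $\mathbb E[X_t\mid\mathcal F_t]=0$ and $|X_t|\le R$. Let $0<\zeta\le1/R$. With probability at least $1-\delta$, for all $n$,
$$\sum_{t\le n}X_t\le\zeta\sum_{t\le n}\mathbb E[X_t^2\mid\mathcal F_t]+\zeta^{-1}\log(1/\delta).$$

This form follows from $e^y\le1+y+y^2$ for $|y|\le1$ and Ville's inequality.

**Lemma 9 (Fano's inequality).** Suppose an event has probability at most $q<1$ under the product of the marginals of $(\xi,X)$. Then its probability under the joint law is at most $(I(\xi;X)+\log2)/\log(1/q)$.

This follows from data processing applied to the indicator of the event.

**Lemma 10 (Change of basis).** Under Assumptions 1 and 2, a linear change of coordinates depending only on $\psi$ makes Assumption 3 hold.

*Proof.* Restrict to the span of the features. By the Kiefer–Wolfowitz theorem, there is a distribution $\nu$ on $\mathcal S\times\mathcal A$ such that $\Sigma=\mathbb E_\nu\psi\psi^\top$ is invertible and $\psi(x)^\top\Sigma^{-1}\psi(x)\le d$ for all $x$. Replace $\psi$ by $(d\Sigma)^{-1/2}\psi$ and $\mu_h$ by $(d\Sigma)^{1/2}\mu_h$. The new features have norm at most $1$. Since $0\le\psi^\top w_h^V\le Z_h\le1$, the new $w_h^V$ has squared norm $d\,\mathbb E_\nu(\psi^\top w_h^V)^2\le d$. ∎

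## Appendix H. Limitations

The results assume realizability, known rewards, a fixed initial state and a known lower bound $\kappa$, and they bound the expected regret. The burn-in term in Theorem 2 is a large polynomial, so minimax optimality is established only for large $K$. The cost per episode grows linearly with $K$ and $|\mathcal A|$, as in [2], whereas the cost in [7] does not grow with $K$. The lower bounds use exponentially many actions, and the best dependence on $\kappa$ achievable in polynomial time with few actions remains open.
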